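# The Price of Perfect Security in Multi-Agent Systems with Local Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much an operator saves by securing a multi-agent system only against undetectable attacks on at most $l$ agents, instead of against all undetectable attacks. We consider linear agents with decoupled dynamics and at most $\bar n$ states each, a sensing graph of bounded degree, and security costs that differ by a factor of at most $\kappa$. Our lower bounds take $\bar n$ above a constant. We first show that, on every connected graph and for fixed $\bar n$, the largest possible saving is governed by the number of edges that must be cut to leave pieces of size of order $l$. On $D$-dimensional lattices with $l\ge(\kappa\bar n)^D$, the worst-case ratio of the two costs is $1+\Theta(\kappa\bar n\,l^{-1/D})$. We then prove that, for fixed parameters and unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio for the finite target has the same form. It is attained by an algorithm that excludes all undetectable attacks. Finally, we determine both rates for every minor-closed class of sensing graphs under a degree bound $\Delta\ge4$.

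**Index Terms.** Resilient control systems, security index, sensor attacks, approximation algorithms.

## I. Introduction

Vehicle platoons and other large multi-agent systems depend on sensors that an adversary may corrupt. An attack is undetectable if the corrupted outputs could also have come from an attack-free trajectory [2]. The least number of outputs needed for such an attack is the *security index* [3]. An operator can raise it by protecting selected devices, at a cost.

The choice of devices has been studied in several settings. The work in [4] gave greedy methods for partial and perfect protection of power system measurements. In [5], selecting trusted nodes for distributed estimation was shown to be NP-complete. The article [6] selects trusted channels greedily so that they alone make the system observable, with a logarithmic approximation guarantee. For general systems, a logarithmic loss is unavoidable unless $\mathrm P=\mathrm{NP}$ [7].

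Shinohara, Johansson, and Sandberg [1] posed the problem $P_0$ of maximizing the security index of a heterogeneous multi-agent system under a budget. They showed that the index is infinite exactly when the secure agents make the system observable. We call this *perfect security*. Their polynomial-time algorithm has a guarantee for eigenmode coverage, a surrogate for the index.

### A. Motivation and Contribution

In the platoon of [1], the optimal index goes from $1$ to $2$ and then directly to $+\infty$ as the budget grows. Moreover, the estimator of [1] assumes perfect security. It is therefore natural to ask whether a large finite index is ever much cheaper than an infinite one, and whether the cheaper design can be found. Our contributions are as follows.

- We bound the saving by the number of edges that must be cut to break the sensing graph into pieces of at most $l$ agents. The proof is an algorithm that achieves perfect security (Theorem 1).
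- We show that this bound is tight on *every* connected graph of maximum degree $\Delta$, for agents with up to $3\Delta+1$ states. Tightness holds up to factors depending on $\Delta$ in the saving and in $l$ (Theorem 2).
- We prove that no fixed fraction of the saving can be obtained in polynomial time, unless $\mathrm P=\mathrm{NP}$. This holds for large enough fixed $\bar n$ and $l$, even on a path (Theorem 3).
- We obtain matching upper and lower bounds on the cost ratio and on the best approximation ratio, for lattices and for all minor-closed classes of bounded degree (Theorem 4). For fixed $\kappa$ and sufficiently large fixed $\bar n$, both ratios are $1+\Theta(1/l)$ on paths and $1+\Theta(1/\sqrt l)$ on planar graphs.

The closest result on the saving that we know concerns graph connectivity. It is NP-hard to decide whether protection against a given number of edge failures is cheaper than protecting a spanning tree [8, proof of Theorem 6]. To our knowledge, neither the size of the saving nor an approximation threshold depending on the target index was known.

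Our upper bound combines the dimension argument of Bravyi, Poulin, and Terhal for local codes [9], [10] with the separator method of Lipton and Tarjan [12]. The main work lies in the two converses. Codes matching the bound of [9] were known on Euclidean lattices [10], [11], whereas [10] gives only a partial converse on general graphs.

### B. Organization

Section II states the model. Section III relates the saving to the sensing graph, and Section IV proves hardness. Section V combines these results, Section VI gives platooning examples, and Section VII concludes. Longer proofs are in the appendices.

*Notations.* For a graph $\mathcal G=(\mathcal V,\mathcal E)$ and $U\subseteq\mathcal V$, the set of edges with both ends in $U$ is $\mathcal E[U]$. For numbers $r_v$, we write $r(U)=\sum_{v\in U}r_v$. A $D$-dimensional *grid* is a box in $\mathbb Z^D$ with nearest-neighbor edges, so a one-dimensional grid is a path. In computational statements, all data are rational.

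## II. Problem Formulation

We use the model of [1] and make its sensing pattern explicit.

### A. System Model

Each agent $i\in\mathcal V=\{1,\dots,N\}$ obeys
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k),$$
where $x_i(k)\in\mathbb R^{n_i}$ and $1\le n_i\le\bar n$. Let $A=\mathrm{blkdiag}(A_1,\dots,A_N)$ and $n=\sum_i n_i$.

### B. Observation Model with Sensing Graph

The operator selects a set $\mathcal S\subseteq\mathcal V$ of secure agents. The outputs are
$$y_i(k)=C_ix(k)+v_i(k)+a_i(k),$$
where the attack $a_i$ vanishes for $i\in\mathcal S$ and is otherwise arbitrary. As in [1], the pair $(A,C)$ formed from all outputs is observable.

A simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ is a *sensing graph* of the system if each $C_ix$ depends only on the states of $i$ and its neighbors. It need not be the communication graph. Its degrees are at most $\Delta$.

Securing agent $i$ costs $c_i$, scaled so that $1\le c_i\le\kappa$. In the notation of [1], $c_i$ is the increment $c_i^{\mathcal S}-c_i^{\mathcal N}$. All budgets below exclude the unavoidable amount $\sum_i c_i^{\mathcal N}$.

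### C. Attacker Model and Security Index

We say that agent $i$ *sees* $x\in\mathbb R^n$ if $C_iA^kx\ne0$ for some $k\ge0$. Let $\Gamma(x)$ be the set of agents that see $x$. The unobservable subspace of $\mathcal S$ is
$$\mathcal U(\mathcal S)=\{x:\Gamma(x)\cap\mathcal S=\emptyset\}.$$
By linearity, the undetectable attacks are the sequences $a_i(k)=C_iA^kx$ with $0\ne x\in\mathcal U(\mathcal S)$. The security index of [1] is therefore
$$\alpha(\mathcal S)=\min\{|\Gamma(x)|:0\ne x\in\mathcal U(\mathcal S)\},$$
with $\alpha(\mathcal S)=+\infty$ if $\mathcal U(\mathcal S)=\{0\}$.

### D. Problem of Interest

For an integer $l\ge1$, define
$$\beta_l=\min\{c(\mathcal S):\alpha(\mathcal S)>l\},\qquad \beta_\infty=\min\{c(\mathcal S):\alpha(\mathcal S)=+\infty\}.$$
The optimal value of $P_0$ with budget $\beta$ exceeds $l$ exactly when $\beta\ge\beta_l$. We study two problems.

1. *How large can the saving $\beta_\infty-\beta_l$ be on a given sensing graph?*
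2. *How close to $\beta_l$ can a polynomial-time algorithm come while ensuring $\alpha(\mathcal S)>l$?*

## III. Security Cost and Fragmentation

This section answers the first problem in terms of the following quantity.

**Definition 1.** An *$l$-partition* divides $\mathcal V$ into parts of at most $l$ agents. It *cuts* the edges that join different parts. The *fragmentation number* $f_{\mathcal G}(l)$ is the least number of edges cut by an $l$-partition.

### A. Partition Algorithm

For a part $P$, let $P^\circ$ consist of the agents of $P$ that have no neighbor outside $P$. A set $T\subseteq\mathcal V$ *resolves* $P$ if no nonzero state supported on $P^\circ$ lies in $\mathcal U(T)$. This is a rank test.

> **Algorithm 1** (input: the system and an $l$-partition)
>
> *Step 1.* For each part $P$, find by enumeration a cheapest $T_P\subseteq P$ that resolves $P$. Set $\mathcal S=\bigcup_PT_P$ and $\underline\beta=c(\mathcal S)$.
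>
> *Step 2.* While $\mathcal U(\mathcal S)$ contains some $x\ne0$, add one agent of $\Gamma(x)$ to $\mathcal S$.
>
> Return $\mathcal S^a=\mathcal S$ and $\underline\beta$.

The running time is $2^l$ times a polynomial in the input length.

**Theorem 1.** *If the $l$-partition cuts $f$ edges, then $\alpha(\mathcal S^a)=+\infty$ and*
$$\underline\beta\le\beta_l\le\beta_\infty\le c(\mathcal S^a)\le\underline\beta+2\kappa\bar nf.\tag{1}$$
*In particular, $\beta_\infty-\beta_l\le2\kappa\bar nf_{\mathcal G}(l)$.*

*Proof.* See Appendix A. ∎

The algorithm never evaluates a security index, yet $\underline\beta$ certifies how close its output is to optimal. Because the dynamics are decoupled, the bound also has a multiplicative form.

**Corollary 1.** *If $l\ge\Delta+1$, then $\beta_l\ge N/(\Delta+1)$ and*
$$c(\mathcal S^a)\le\Big(1+2(\Delta+1)\kappa\bar n\frac fN\Big)\beta_l.\tag{2}$$

*Proof.* A state supported on one agent is seen only by that agent and its neighbors. Hence, if $\alpha(\mathcal S)>\Delta+1$, every agent is secure or has a secure neighbor. This gives $|\mathcal S|\ge N/(\Delta+1)$, and (2) follows from (1). ∎

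Thus, whenever the value of $P_0$ exceeds $l\ge\Delta+1$, enlarging the budget by the factor in (2) buys perfect security.

### B. Tightness on Every Sensing Graph

For a converse, we need local equations that have many solutions but no solution of small support.

**Lemma 1.** *Let $\mathcal G$ be connected and let $t\ge1$ be an integer. Attach a variable $z_e\in\mathbb R^3$ to each edge. There are integer matrices $Q_v$, $v\in\mathcal V$, where $Q_vz$ involves only the edges at $v$, such that $\mathcal K=\bigcap_v\ker Q_v$ has the following properties:*

1. $\dim\mathcal K\ge f_{\mathcal G}(t)$.
2. *For each nonzero $z\in\mathcal K$, the edges with $z_e\neq0$ cover more than $t$ vertices.*

*Proof.* See Appendix B. ∎

**Remark 1.** Suppose that $\mathcal G$ has bounded degree and edge expansion $h$. With $t=\lfloor N/2\rfloor$, Lemma 1 gives a local code of length $O(N)$, dimension at least $hN/2$, and distance above $N/4$. These are the orders identified as the target in [10, Section 5], where binary codes with dimension and distance $\Omega(h^2N/\log N)$ are constructed. Our codes are real, so they do not settle the binary case.

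**Theorem 2.** *Let $\mathcal G$ be connected, with $N\ge2$ and degrees at most $\Delta$. For all $l\ge1$ and $\kappa\ge1$, there is an observable system with sensing graph $\mathcal G$, $A=I$, $n_i\le3\Delta+1$, and $c_i\in\{1,\kappa\}$, such that $\beta_l\le N$ and*
$$\beta_\infty-\beta_l\ge\frac{\kappa}{3\Delta^2}\,f_{\mathcal G}\big((\Delta^2+1)l\big).\tag{3}$$

*Proof.* See Appendix C. ∎

A class of graphs is *hyperfinite* [15] if $f_{\mathcal G}(l)/N\to0$ uniformly over the class as $l\to\infty$.

**Corollary 2.** *Fix $\Delta$, $\kappa$, $\bar n\ge3\Delta+1$, and a class of connected graphs with degrees at most $\Delta$. Then $\beta_\infty/\beta_l\to1$ as $l\to\infty$, uniformly over the systems on these graphs, if and only if the class is hyperfinite.*

*Proof.* Sufficiency follows from (2). Necessity follows from (3), the bound $\beta_l\le N$, and the monotonicity of $f_{\mathcal G}$. ∎

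## IV. Limits of Polynomial-Time Implementation

Algorithm 1 gives up the whole saving. We now show that an efficient algorithm cannot be guaranteed to keep any fixed share of it. For an integer $D\ge1$, put
$$\eta=\kappa\bar n\,l^{-1/D}.$$

**Theorem 3.** *For each $D\ge1$ and $\varepsilon\in(0,1)$, there are constants $\bar n_0$ and $\gamma>0$ with the following property. Fix $\bar n\ge\bar n_0$, $\kappa\ge1$, and $l$ with $\eta\le1$. Then there is an infinite family of observable systems on $D$-dimensional grids, with $A=I$, $n_i\le\bar n$, and $c_i\in\{1,\kappa\}$, such that:*

1. *Every member satisfies $\beta_\infty\ge(1+\gamma\eta)\beta_l$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every member, a set with $\alpha(\mathcal S)>l$ and*
$$c(\mathcal S)\le\beta_\infty-\varepsilon(\beta_\infty-\beta_l),\tag{4}$$
*even if $\beta_l$ is given. In particular, the approximation ratio $1+(1-\varepsilon)\gamma\eta$ cannot be achieved.*

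*Proof.* See Appendix D. ∎

Since $\beta_l$ may be given, the theorem applies to $P_0$ with budget $\beta=\beta_l$. Reaching the optimal index remains hard even if the algorithm may overspend by the stated ratio.

The constant $\bar n_0$ in our proof is large. On planar graphs, however, scalar agents suffice.

**Proposition 1.** *There are absolute constants $l_0$ and $\gamma'>0$ such that the following holds for every fixed $l\ge l_0$. Consider scalar integrators ($n_i=1$, $A=I$) with unit costs on planar sensing graphs with degrees at most $10$. Some such systems have $\beta_\infty\ge(1+\gamma'/\sqrt l)\beta_l$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a set with $\alpha(\mathcal S)>l$ and $c(\mathcal S)\le(1+\gamma'/\sqrt l)\beta_l$.*

*Proof.* See Appendix E. ∎

## V. Classification of Sensing Graphs

Fix $l$, $\bar n$, $\kappa$, and a class of sensing graphs. Over all systems with these parameters, define:

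- the *price of perfect security* $\pi=\sup(\beta_\infty/\beta_l)-1$;
- the *approximation threshold* $\varrho$, which is the infimum of the $\delta\ge0$ for which some polynomial-time algorithm always finds a set with $\alpha(\mathcal S)>l$ and $c(\mathcal S)\le(1+\delta)\beta_l$.

Recall that a class is *minor-closed* if it is closed under deleting vertices, deleting edges, and contracting edges.

**Theorem 4.** *Fix $\Delta\ge4$ and a minor-closed class $\mathscr M$, and consider the graphs in $\mathscr M$ with degrees at most $\Delta$. There is a constant $\bar n_0$ such that the following table holds for all $\bar n\ge\bar n_0$ and $\kappa\ge1$. The lower bounds on $\varrho$ assume $\mathrm P\neq\mathrm{NP}$.*

| Class $\mathscr M$ | Range of $l$ | Both $\pi$ and $\varrho$ |
|---|---|---|
| omits some path | all sufficiently large $l$ | $0$ |
| contains all paths, omits some planar graph | $l\ge\kappa\bar n$ | $\Theta(\kappa\bar n/l)$ |
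| contains all planar graphs, omits some graph | $l\ge(\kappa\bar n)^2$ | $\Theta(\kappa\bar n/\sqrt l)$ |
| all graphs | $l\ge\Delta+1$ | $\Omega(1)$ and $O(\kappa)$ |

*The constants depend only on $\mathscr M$ and $\Delta$. Likewise, for subgraphs of $\mathbb Z^D$ given with their coordinates, both quantities are $\Theta(\kappa\bar n\,l^{-1/D})$ when $\bar n\ge\bar n_0$ and $l\ge(\kappa\bar n)^D$, with constants depending only on $D$.*

*Proof.* See Appendix F. ∎

In the two middle rows and on lattices, the excess cost of Algorithm 1 is therefore optimal up to a constant factor. Moreover, since $\beta_l\le\beta_\infty$, running it with large $l$ is a polynomial-time approximation scheme for $\beta_\infty$ when $\bar n$ and $\kappa$ are fixed. By contrast, no fixed target $l$ in the stated range admits such a scheme, unless $\mathrm P=\mathrm{NP}$. On these networks, perfect security is easier to approximate than partial security.

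## VI. Examples with Vehicle Platooning

We illustrate the results with the third-order vehicles of [1] and unit costs. The state of one vehicle is observable from its position and velocity.

In the platoon of [1], each vehicle measures its own position and velocity, and also those relative to its predecessor. The state of vehicle $j$ is seen only by vehicles $j$ and $j+1$, and either of them determines it. Hence $\alpha(\mathcal S)>2$ implies $\alpha(\mathcal S)=+\infty$, so $\beta_2=\beta_\infty$. This is the jump observed in [1].

Other sensor layouts allow a saving. Divide a platoon of identical vehicles into groups of $2l+1$. In each group, the odd vehicles take only absolute measurements. The even vehicles take only relative measurements, to both neighbors.

A state supported on an even vehicle is seen by that vehicle alone, so all $l$ even vehicles must be secured. The remaining unobservable states are the common offsets of the group, and these are seen by its $l+1$ odd vehicles. One more secure vehicle per group removes them. Thus $\beta_\infty/\beta_l=1+1/l$. By Corollary 1, no nearest-neighbor sensor layout gives a ratio beyond $1+O(1/l)$, even with heterogeneous vehicles.

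## VII. Conclusion and Future Work

For agents of bounded dimension on a bounded-degree sensing graph, the saving from a finite security target is governed by the fragmentation number. On paths, planar graphs, and lattices, the saving vanishes as the target grows, and in the worst case it is NP-hard to obtain.

Our results concern exact undetectability. Algorithm 1 ensures Assumption 1 of [1], but it does not control the observability margin or the further conditions needed by the estimator there. Future work includes a noise-aware index, coupled dynamics, and the threshold for agents of small dimension on paths.

## Appendix A: Proof of Theorem 1

Let $x$ be supported on $P^\circ$. Since $A$ is block diagonal, so is every $A^kx$. No agent outside $P$ is adjacent to $P^\circ$, and hence
$$\Gamma(x)\subseteq P.\tag{5}$$
It follows that $T$ resolves $P$ if and only if $T\cap P$ does. By observability, $P$ resolves itself, so Step 1 is well defined.

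Suppose that $\alpha(\mathcal S)>l$. By (5) and $|P|\le l$, the set $\mathcal S$ resolves every part. Thus $c(\mathcal S\cap P)\ge c(T_P)$, and summing over the parts gives $\beta_l\ge\underline\beta$.

Now let $T=\bigcup_PT_P$ and $X=\mathcal V\setminus\bigcup_PP^\circ$. Each agent in $X$ is an end of a cut edge, so $|X|\le2f$.

Suppose that $x\in\mathcal U(T)$ vanishes on $X$. Write $x=\sum_Px^P$, with $x^P$ supported on $P^\circ$. For $i\in T_P$, (5) gives $C_iA^kx^P=C_iA^kx=0$ for all $k$. Since $T_P$ resolves $P$, we get $x^P=0$. Restriction to $X$ is therefore injective on $\mathcal U(T)$, and $\dim\mathcal U(T)\le2\bar nf$.

In Step 2, $\Gamma(x)$ is nonempty by observability. Each added agent lowers $\dim\mathcal U(\mathcal S)$ and costs at most $\kappa$. This proves (1). ∎

## Appendix B: Proof of Lemma 1

Write $f=f_{\mathcal G}(t)$, and call $U\subseteq\mathcal V$ *small* if $1\le|U|\le t$. We first find integers $r_v\ge0$ such that
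$$r(U)\ge3|\mathcal E[U]|\ \text{ for all small }U,\qquad r(\mathcal V)\le3|\mathcal E|-f.\tag{6}$$

*Fractional weights.* Let $\rho\in\mathbb R^{\mathcal V}$ minimize $\rho(\mathcal V)$ subject to $\rho(U)\ge|\mathcal E[U]|$ for all small $U$. The singleton constraints give $\rho\ge0$. By linear programming duality, there are weights $y_U\ge0$ on the small sets with
$$\sum_{U\ni v}y_U=1\quad(v\in\mathcal V),\qquad \rho(\mathcal V)=\sum_{e\in\mathcal E}p_e,$$
where $p_e=\sum_{U\supseteq e}y_U\le1$.

We apply the rounding of Kleinberg and Tardos [13]. Draw small sets independently, with probabilities proportional to $y_U$, and assign each vertex to the first draw that contains it. This almost surely produces a $t$-partition.

An edge $e$ is cut exactly when the first draw meeting it contains only one of its ends. This has probability $(2-2p_e)/(2-p_e)\le2(1-p_e)$. Taking expectations gives
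$$f\le2|\mathcal E|-2\rho(\mathcal V).$$

*Integer weights.* Give vertex $v$ the amount $2\rho_v$, and let each edge divide one further unit between its ends, as follows. Fix a rooted spanning tree. Each non-tree edge gives its unit to either end. Then process the non-root vertices from the leaves upward. Each takes from its parent edge the amount in $[0,1)$ that makes its total an integer, and the parent receives the rest. Finally, round up the total at the root.

Let $r_v$ be the resulting totals. For small $U$, we have $r(U)\ge2\rho(U)+|\mathcal E[U]|\ge3|\mathcal E[U]|$. Also, $r(\mathcal V)=\lceil2\rho(\mathcal V)\rceil+|\mathcal E|\le3|\mathcal E|-f$. This proves (6).

*Equations.* The last step is the standard generic-rank argument (see, e.g., [14]). Let $Q_v$ have $r_v$ rows, with distinct indeterminates in the columns of the edges at $v$ and zeros elsewhere. Stack these matrices into $Q$.

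Fix a small $U$ and a nonempty set $J$ of columns belonging to $\mathcal E[U]$. Let $U'\subseteq U$ consist of the ends of the corresponding edges. The number of rows with an indeterminate in some column of $J$ is
$$r(U')\ge3|\mathcal E[U']|\ge|J|.$$
By Hall's theorem, the columns of $\mathcal E[U]$ can be matched to distinct rows. Some minor using all these columns is therefore a nonzero polynomial.

Choose integer values at which these finitely many minors are all nonzero. Then no nonzero $z\in\ker Q$ is supported on $\mathcal E[U]$ for a small $U$, which is property 2. Property 1 follows from $\dim\ker Q\ge3|\mathcal E|-r(\mathcal V)\ge f$. ∎

## Appendix C: Proof of Theorem 2

Apply Lemma 1 with $t=(\Delta^2+1)l$. Let $\mathcal I$ be a maximal independent set of $\mathcal G$, and put $\mathcal S_0=\mathcal V\setminus\mathcal I$. Agents in $\mathcal S_0$ cost $1$, and agents in $\mathcal I$ cost $\kappa$.

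Store $z_e$ in the state of the end of $e$ that lies in $\mathcal I$, if there is one, and otherwise at either end. Each agent in $\mathcal S_0$ also has one private scalar state. Thus $1\le n_i\le3\Delta+1$. Take $A=I$ and the following sensors.

- Each $v\in\mathcal S_0$ measures its private scalar and $Q_vz$.
- For each $i\in\mathcal I$, one neighbor of $i$ also measures $Q_iz$. This neighbor lies in $\mathcal S_0$, and $Q_iz$ depends only on the state of $i$.
- Each $i\in\mathcal I$ measures every $z_e$ stored at $i$ or at a neighbor. These are at most $3\Delta^2$ scalar outputs.

All sensors respect $\mathcal G$. By maximality of $\mathcal I$, every $z_e$ is measured by some agent in $\mathcal I$, so the system is observable.

The space $\mathcal U(\mathcal S_0)$ consists of the states with $z\in\mathcal K$ and zero private scalars. Take a nonzero such state $x$. The edges with $z_e\ne0$ cover more than $t$ vertices, and each of these vertices is within distance two of $\Gamma(x)$. A ball of radius two has at most $\Delta^2+1$ vertices, so $|\Gamma(x)|>l$. Hence $\beta_l\le|\mathcal S_0|\le N$.

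A perfectly secure set must contain $\mathcal S_0$ because of the private scalars. It must also contain at least $\dim\mathcal K/(3\Delta^2)$ agents of $\mathcal I$. This gives (3). ∎

## Appendix D: Proof of Theorem 3

We use the following consequence of [17]. For each $\varepsilon'>0$, there is an integer $m$ for which it is NP-hard to find an independent set of at least $\varepsilon'$ times the maximum size in graphs with degrees at most $m$. Fix $\varepsilon'\in(0,\varepsilon)$ and such an $m$.

Let $\mathcal H$ be a graph on $\{1,\dots,M\}$ with degrees at most $m$ and independence number $\iota\ge M/(m+1)$. Each vertex will become a block of agents. Two unprotected blocks that are adjacent in $\mathcal H$ will admit a small attack, however far apart they lie in the grid.

### 1) Parameters

Put
$$K=4^{D+1},\qquad \bar n_0=(K+2)m^2,\qquad q=\lfloor\bar n/\bar n_0\rfloor,\qquad d=qm^2.$$
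Let $L$ be the largest integer with $2^{D+2}m^2L^D\le l$. Since $\eta\le1$, we have $l\ge\bar n^D\ge\bar n_0$, so $L\ge1$. Maximality gives
$$2^{D+2}m^2L^D\le l<Km^2L^D.\tag{7}$$
It follows that $1\le q\le l^{1/D}/\bar n_0\le L$.

Let $\Omega_0=\{0,\dots,L-1\}^{D-1}$ and $\Omega=\{0,\dots,2L-1\}^{D-1}$. Both are a single point if $D=1$. A *channel* is an element $\nu\in\Omega_0\times\{1,\dots,q\}$. There are $R=qL^{D-1}$ channels.

### 2) Variables and outputs

Label the edges of $\mathcal H$ by distinct integers from $\{1,\dots,mM\}$. Let $F_j$ consist of the labels of the edges at $j$, padded to size $m$ with labels used nowhere else.

Introduce a variable $z_{j,\nu,e}\in\mathbb R^m$ for each vertex $j$, channel $\nu$, and label $e\in F_j$. Let $\mathcal Z$ be the solution space of
$$\sum_{j=1}^M\sum_{e\in F_j}e^h\,z_{j,\nu,e}=0\qquad\text{for all }\nu\text{ and }0\le h<Km.\tag{8}$$
Block $j$ has two kinds of outputs.

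*Switches.* Switch $(j,\nu)$ reads the $m^2$ numbers $(z_{j,\nu,e})_{e\in F_j}$.

*Monitors.* For $\omega\in\Omega_0$, collect the variables of block $j$ in the channels $(\omega,1),\dots,(\omega,q)$ into $\xi_j(\omega)\in\mathbb R^d$. Set $\xi_j(\omega)=0$ elsewhere. With $\mathbf e_a$ denoting the $a$th unit vector and values outside $\Omega$ taken as zero, define
$$(T_a\xi)(\omega)=\xi(\omega)+\xi(\omega-\mathbf e_a),\qquad \tilde\xi_j=T_1^L\cdots T_{D-1}^L\xi_j.$$
For $\omega\in\Omega$ and $\theta\in\{1,\dots,2m^2L\}$, monitor $(j,\omega,\theta)$ reads the scalar $(1,\theta,\dots,\theta^{d-1})\tilde\xi_j(\omega)$. Linear recurrences are used in a similar way to spread codewords in [9], [16].

**Lemma 2.** *Each block has at most $l/2$ switches and monitors in total. If its variables are not all zero, more than $l/K$ of its monitors have nonzero output.*

*Proof.* The total is $R+2^Dm^2L^D\le2^{D+1}m^2L^D\le l/2$.

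For the second claim, we use a classical fact, due to Hajós in one variable: a nonzero real polynomial divisible by $\prod_{a=1}^r(1+t_a)^L$ has at least $(L+1)^r$ terms.

For $r=1$, suppose that $\sum_hb_ht^h$ has a root of order at least $L$ at $-1$. Then $\sum_hb_h(-1)^hh^s=0$ for $0\le s<L$. If there were at most $L$ terms, this Vandermonde system would force them all to vanish.

For $r>1$, expand in powers of $t_r$. Fix the other variables at values that leave a nonzero polynomial. The case $r=1$ shows that at least $L+1$ coefficients of the expansion are nonzero. Each is divisible by $\prod_{a<r}(1+t_a)^L$, so induction applies.

Now identify a nonzero coordinate of $\xi_j$ with its generating polynomial in $t_1,\dots,t_{D-1}$. The operator $T_a$ multiplies it by $1+t_a$, and all degrees stay below $2L$. Hence $\tilde\xi_j(\omega)\ne0$ for at least $L^{D-1}$ points $\omega$.

At each such point, the monitors evaluate a nonzero polynomial of degree below $d\le m^2L$ at $2m^2L$ places. In all, at least $m^2L^D$ outputs are nonzero. This exceeds $l/K$ by (7). ∎

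### 3) Realization on a grid

We construct a system with $A=I$ and a set $\mathcal S_0$ of *check agents* with three properties.

- **(a)** Each check agent has a private scalar state that it alone measures.
- **(b)** $\mathcal U(\mathcal S_0)$ is linearly isomorphic to $\mathcal Z$. Under this isomorphism, the other agents are the switches, the monitors, and idle agents with $C_i=0$.
- **(c)** $N\le\gamma_1ML^D$, where $\gamma_1$ depends only on $D$ and $m$.

The grid is $\{1,\dots,2\Lambda\}\times\Omega$, divided into $\Lambda$ stages. Stage $\tau$ consists of layers $2\tau-1$ and $2\tau$. The odd layers form $\mathcal S_0$.

Every agent holds a register $(\xi,\sigma)\in\mathbb R^d\times\mathbb R^{Kd}$, and check agents also hold their private scalars. Thus $n_i\le(K+1)d+1\le\bar n$. At position $\omega\in\Omega_0$, the vector $\sigma$ will hold partial sums of the $Kd$ scalar equations (8) for the channels $(\omega,1),\dots,(\omega,q)$.

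Each stage has a linear rule that relates the new registers in its even layer to the old ones in its odd layer. For $j=1,\dots,M$ in turn, block $j$ consists of the following stages.

1. *One loading stage.* The new $\xi(\omega)$ is unconstrained on $\Omega_0$ and zero elsewhere. We identify it with $\xi_j(\omega)$. The new $\sigma(\omega)$ is the old one plus the terms of block $j$ in (8). For $j=M$, the rule also requires the new $\sigma(\omega)$ to vanish.
2. *$q$ switch stages.* Registers are copied. In the $s$th stage, the even-layer agent at $\omega\in\Omega_0$ is switch $(j,(\omega,s))$.
3. *$(D-1)L$ spreading stages.* These copy $\sigma$ and apply each $T_a$ to $\xi$ a total of $L$ times, one application per stage.
4. *$2m^2L$ monitor stages.* Registers are copied. In stage number $\theta$, the even-layer agent at $\omega$ is monitor $(j,\omega,\theta)$.

Switches and monitors read only the $\xi$-part of their own register. All other even-layer agents are idle. Check agent $(2\tau-1,\omega)$ measures:

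- its private scalar;
- the difference between its register and that of $(2\tau-2,\omega)$, where layer $0$ is taken as zero;
- the residuals of the stage rule at $\omega$.

These outputs involve only the agent and its grid neighbors.

Property (a) is immediate. When all check outputs vanish, the loaded values determine the whole state, and their only constraint is (8). This proves (b). Each block has at most $(D+1+2m^2)L$ stages of $2(2L)^{D-1}$ agents, which proves (c).

The check agents and switches together see every nonzero state, so the system is observable. Give check agents cost $1$ and all others cost $\kappa$. The construction takes time polynomial in $M$.

### 4) Optimal costs

Let $b=|\mathcal S_0|+\kappa RM$ be the cost of all check agents and switches.

**Lemma 3.** *Under (a) and (b),*
$$\beta_l=b-\kappa R\iota,\qquad b-\kappa RK\le\beta_\infty\le b.$$
*Moreover, a polynomial-time procedure maps every $\mathcal S$ to an independent set $J$ of $\mathcal H$, with $\kappa R|J|\ge b-c(\mathcal S)$ whenever $\alpha(\mathcal S)>l$.*

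*Proof.* By (a), every set with $\alpha(\mathcal S)>l$ contains $\mathcal S_0$.

*Perfect security.* The bound $\beta_\infty\le b$ is clear. We have $\dim\mathcal Z\ge Rm^2(M-K)$, and each agent outside $\mathcal S_0$ has at most $m^2$ outputs. Perfect security thus needs at least $R(M-K)$ such agents.

*From an independent set to a secure set.* Let $J$ be independent. Secure $\mathcal S_0$ and all switches of the blocks outside $J$, at cost $b-\kappa R|J|$.

Consider a nonzero $z\in\mathcal Z$ supported on $J$, and a channel in which it is nonzero. The sets $F_j$, $j\in J$, are disjoint. If at most $K$ blocks were nonzero in this channel, (8) would be a Vandermonde system on at most $Km$ distinct labels, and would force them to vanish. Hence more than $K$ blocks are nonzero. By Lemma 2, more than $l$ agents see the state. This proves $\beta_l\le b-\kappa R\iota$.

*From a secure set to an independent set.* Given $\mathcal S$, let $J_\nu$ be the set of $j$ whose switch $(j,\nu)$ is not secure. Delete one end of each edge of $\mathcal H$ inside $J_\nu$. Return the largest of the $R$ resulting independent sets as $J$.

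Suppose that $\alpha(\mathcal S)>l$. Let $\mu_j$ count the secure monitors of block $j$. For an edge $ij$ with label $e$, let $g_{ij}$ count the channels with $i,j\in J_\nu$.

In these channels, choose $z_{i,\nu,e}=-z_{j,\nu,e}$ freely, and set all other variables to zero. This gives a subspace of $\mathcal Z$ of dimension $mg_{ij}$ that no secure switch sees. Its states are seen only by switches and monitors of blocks $i$ and $j$, hence by at most $l$ agents.

Each nonzero state of this subspace must therefore be seen by a secure monitor of these two blocks. Monitors are scalar, so $mg_{ij}\le\mu_i+\mu_j$. Summing over the edges and using the degree bound gives $\sum_{ij}g_{ij}\le\sum_j\mu_j$. Consequently,
$$R|J|\ge\sum_\nu|J_\nu|-\sum_{ij}g_{ij}\ge\sum_\nu|J_\nu|-\sum_j\mu_j\ge RM-|\mathcal S\setminus\mathcal S_0|.$$
Multiplying by $\kappa$ gives $\kappa R|J|\ge b-c(\mathcal S)$. In particular, $\beta_l\ge b-\kappa R\iota$. ∎

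### 5) Completion of the proof

The family consists of the systems built from all $\mathcal H$ with $M$ above a constant. Choose the constant so that $\iota\ge2K$ and $\varepsilon(\iota-K)\ge\varepsilon'\iota$ always hold. Smaller graphs can be solved by enumeration.

By Lemma 3,
$$\beta_\infty-\beta_l\ge\kappa R(\iota-K)\ge\frac{\kappa RM}{2(m+1)}.$$
Using (c), $\eta\le1$, $\bar n\le2q\bar n_0$, and $L\le l^{1/D}$, we also get
$$\eta\beta_l\le\eta N+\kappa RM\le(2\bar n_0\gamma_1+1)\kappa RM.$$
These inequalities prove statement 1 with $\gamma^{-1}=2(m+1)(2\bar n_0\gamma_1+1)$.

If $\alpha(\mathcal S)>l$ and (4) holds, Lemma 3 yields an independent set with
$$\kappa R|J|\ge\beta_\infty-c(\mathcal S)\ge\varepsilon\kappa R(\iota-K)\ge\varepsilon'\kappa R\iota.$$
Finding such a set is NP-hard. If the algorithm needs $\beta_l$, run it within its time bound on each of the $M$ possible values, and keep the largest $J$.

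Finally, statement 1 shows that $c(\mathcal S)\le(1+(1-\varepsilon)\gamma\eta)\beta_l$ implies (4). ∎

## Appendix E: Proof of Proposition 1

Maximum independent set is APX-hard on cubic graphs [18]. Appendix D therefore applies with $m=3$ and suitable constants $\varepsilon'<\varepsilon<1$. Take $D=2$, $\kappa=1$, $\bar n=\bar n_0$, and $l\ge l_0=\bar n_0^2$. It suffices to realize (a)–(c) with scalar agents on a planar graph with degrees at most $10$.

*Reducing degrees.* Regard the register entries as scalar variables and their checks as scalar equations. For each monitor, add a variable constrained to equal its output, and let the monitor read that variable. Join each variable to the equations, switches, and monitors that involve it.

Replace each variable by a chain of copies tied by equalities, with one copy per occurrence. Replace each long equation by a chain of three-term equations for its partial sums. Now switches have degree $9$, and all other nodes have degree at most $3$.

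Each grid point hosts $O(1)$ nodes, and edges join nodes at equal or adjacent grid points. Placing the nodes in general position near their grid points gives a straight-line drawing with $O(N)$ crossings.

*Removing crossings.* We use a linear version of the standard crossover [19]. At a crossing, put new variables $a,b,a',b'$ on the four arms in cyclic order, and a variable $s$ at the center. Draw the equations
$$s=a+b,\qquad s=b+a',\qquad s=a'+b'$$
in three of the four quadrants. They force $a'=a$ and $b'=b$, and they determine $s$.

Along the remaining pieces of each edge, tie consecutive copies by equalities, and let the node at its end use the last copy. The resulting graph is planar, has $O(N)$ nodes, and obeys the same degree bounds. Its solutions correspond bijectively to the old ones, with the same switch and monitor outputs.

*Assigning agents.* Make each node a scalar integrator. A variable node holds its variable and is idle. An equation node is a check agent whose state is its private scalar. It measures this scalar and the residual of its equation.

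Attach to each switch and monitor a pendant check agent. It measures its own private scalar and the otherwise unused state of its neighbor. All degrees are now at most $10$, and (a)–(c) hold with a larger constant $\gamma_1$. Parts 4 and 5 of Appendix D complete the proof. ∎

## Appendix F: Proof of Theorem 4

Take $\bar n_0\ge\max\{10,\Delta+1\}$ large enough for Theorem 3 with $\varepsilon=1/2$. For lattices, use $\Delta=2D$.

*First row.* If $\mathscr M$ omits a path, the components of its graphs have bounded diameter. Under the degree bound, they have bounded size. For large $l$, they form an $l$-partition with $f=0$, and Theorem 1 gives $\pi=\varrho=0$.

*Middle rows.* Put $D=1$ for the second row and $D=2$ for the third. The lower bounds follow from Theorem 3, since the class contains all $D$-dimensional grids.

For the upper bounds, every $s$-vertex graph in the class has a set of $O(s^{1-1/D})$ vertices whose removal leaves components of size at most $2s/3$. Such a set can be found in polynomial time. For $D=1$, excluding a planar minor bounds the treewidth [20], so enumeration finds a separator of bounded size. For $D=2$, this is the separator theorem for graphs with an excluded minor [21].

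Remove such separators recursively from all components with more than $l$ vertices. For each integer $h\ge0$, the components that are split at a size in $(l(3/2)^h,l(3/2)^{h+1}]$ are disjoint. Together they lose $O\big(N(l(3/2)^h)^{-1/D}\big)$ vertices. Summing over $h$ shows that $O(Nl^{-1/D})$ vertices are removed.

Make the removed vertices singleton parts. This gives an $l$-partition that cuts $O(Nl^{-1/D})$ edges. Since $l\ge\bar n\ge\Delta+1$, Corollary 1 gives $\pi,\varrho=O(\eta)$.

*Lattices.* Tile $\mathbb Z^D$ by cubes of side $a=\lfloor l^{1/D}\rfloor$. Each edge is cut by exactly one of the $a$ diagonal shifts of the tiling. The best shift therefore cuts at most $DN/a\le2DNl^{-1/D}$ edges. Corollary 1 and Theorem 3 give the two bounds.

*Last row.* By Corollary 1, securing every agent costs at most $\kappa(\Delta+1)\beta_l$. This gives both upper bounds.

There are arbitrarily large cubic graphs with edge expansion at least an absolute constant $h>0$ [22]. They satisfy $f_{\mathcal G}(t)\ge hN/2$ for $t\le N/2$. Theorem 2 with degree bound $3$ then gives $\pi\ge h/54$.

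Finally, place scalar integrators with unit costs on a cubic graph. Let each measure its own state and each neighbor's state separately. For $l\ge4$, we have $\alpha(\mathcal S)>l$ exactly when $\mathcal S$ is a dominating set. Minimum dominating set is APX-hard on cubic graphs [18], so $\varrho$ is at least a positive constant. ∎
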